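# LIMITS OF THE JOIN-MEET CHARACTERIZATION OF ADJACENCY OF FACES OF POLYTOPES

Claude

*Autonomous unpublished manuscript*

Call a pair of faces of a polytope *solitary* if no other pair has the same join, the same meet and the same two dimensions. Adjacent faces of equal dimension form a solitary pair, and Bachem and Grötschel observed that the converse fails for the triangular bipyramid. We determine how far the converse holds. Let two different faces of equal dimension lie $\mu$ dimensions above their meet and $\nu$ dimensions below their join. If neither of $\mu,\nu$ exceeds twice the other, the pair is solitary if and only if the faces are adjacent. For all other $\mu,\nu$ we construct a polytope with a solitary nonadjacent pair. Recognizing solitary pairs is polynomial in the first range, and is coNP-complete already when one of $\mu,\nu$ is twice the other plus one. For faces of different dimension we locate the threshold within a factor $3/2$, and exactly if the dimensions differ by one or $\min(\mu,\nu)=1$. Bachem and Grötschel require the second pair to avoid both given faces. Our results for equal dimension hold for their definition too, except that the ratio exactly two is left open.

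*Key words:* Face Lattice, Adjacency, Join-Meet Uniqueness, Complementary Faces, coNP-Completeness.

## 1. Introduction

It is natural to try to recognize adjacency of two faces of a polyhedron by counting the pairs of faces with the same join and meet. Bachem and Grötschel [1, Theorem 2.10 and Corollary 2.13] proved that this works for two different faces of equal dimension, provided the polyhedron is bounded or the faces intersect: they are adjacent exactly if no two other faces strictly between their meet and join have this meet and join. The two other faces may have any dimensions. At the end of Section 2 of [1] the authors consider the restricted version in which the dimensions have to be kept as well. They give it up because the two apexes of a triangular bipyramid are unique in this sense without being adjacent.

We show that, for faces of equal dimension, the restricted criterion is nevertheless correct in a large range. The bipyramid is the first member of a family of counterexamples which marks the end of this range.

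The closest later work is that of Burton [2], who proved that two different vertices of a *simple* polytope are adjacent if and only if they are the only pair of vertices with their join. He also notes that bipyramids over neighbourly polytopes give further counterexamples for vertices. Polytopes with the polar property, a unique pair of disjoint facets, occur in the work of Felikson and Tumarkin [4]. Develin [3] proved an existence theorem for disjoint faces of prescribed dimensions. We know of no earlier result on the restricted criterion for nonadjacent faces of intermediate dimension.

We use the notation of [1]. In particular $\vee$ and $\wedge$ denote join and meet, $\operatorname{lin}$ denotes the linear hull, and $\dim\emptyset=-1$. Let $F_1,F_2$ be noncomparable faces of a polyhedron $P$ with $\dim F_1\le \dim F_2$. We always assume that

$$P \text{ is a polytope or } F_1\wedge F_2\neq\emptyset. \tag{1.1}$$

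The *parameters* of the pair are

$$\mu=\dim F_1-\dim(F_1\wedge F_2),\qquad \gamma=\dim F_2-\dim F_1,\qquad \nu=\dim(F_1\vee F_2)-\dim F_2 ,$$

and we put $\alpha=\min(\mu,\nu)$ and $\omega=\max(\mu,\nu)$. The faces are *adjacent* if $\mu=\nu=1$.

A *rival* of $\{F_1,F_2\}$ is a different unordered pair of faces with the same join, the same meet and the same two dimensions. It is *proper* if neither $F_1$ nor $F_2$ belongs to it. A pair without rivals is *solitary*; this is the notion used for vertices in [2]. Restricted join-meet uniqueness in the sense of [1] means that there is no proper rival, so every solitary pair is unique in that sense.

Adjacent faces of equal dimension are solitary, since an interval of length two in a face lattice has exactly two inner elements. For all other pairs satisfying (1.1) we prove the following.

* If $\omega\le2\alpha$, there is a rival. There is even a proper rival, except possibly when $\gamma=0$ and $\omega=2\alpha$. There is also a rival if $\omega=2\alpha+1$ and $\min(\alpha,\gamma)=1$ (Theorem 3.6).
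* For all parameters with $\omega>2\alpha+\min(\alpha,\gamma)$, some polytope has a solitary pair (Theorem 4.4).
* For every fixed $\gamma$, recognizing solitary pairs of a rational polytope is coNP-complete on the instances with $\omega=2\alpha+\gamma+1$ (Theorem 5.1).

The first two statements determine the possible parameters of solitary pairs whenever $\min(\alpha,\gamma)\le1$, and in particular for faces of equal dimension.

Section 2 contains two operations on pairs of faces. In Section 3 we add a geometric exchange lemma and prove the lower bound. The examples are built in Section 4, and Section 5 uses them for the hardness result. The known facts which we need are collected in the appendix.

By Proposition A.3 it suffices to work with cones. Let $C\subseteq\mathbb R^r$ be a pointed polyhedral cone of dimension $r$, and let $O=\{0\}$ be its smallest face. Faces $X,Y$ are *complementary* if $X\vee Y=C$ and $X\wedge Y=O$. For $x\in C$ we write $\operatorname{car}(x)$ for the smallest face containing $x$. A linear function is *valid* if it is nonnegative on $C$. In Sections 2 and 3 we fix complementary faces $F,G$ of $C$ with

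$$1\le a=\dim F\le b=\dim G,\qquad \delta=r-a-b\ge0 ,$$

and we put $L=\operatorname{lin}F+\operatorname{lin}G$. The translation into the parameters above is

$$a=\alpha,\qquad b=\alpha+\gamma,\qquad \delta=\omega-\alpha. \tag{1.2}$$

## 2. Shifting dimension from one face to another

We first show that two faces with join $C$ can be replaced by complementary faces of larger prescribed dimensions.

**Lemma 2.1.** *Let $X\vee Y=C$, and let $k\ge\dim X$ and $l\ge\dim Y$ be positive integers with $k+l\le r$. Then there are complementary faces $X',Y'$ of dimensions $k,l$ with $X\subseteq X'$. Moreover:*

(a) *If $X\wedge Y=O$, we can have $Y\subseteq Y'$.*

(b) *If $k+l<r$ and $Y$ contains neither $F$ nor $G$, we can have $Y'\notin\{F,G\}$.*

**Proof.** Replace $Y$ by a relative complement of $X\wedge Y$ in $[O,Y]$, cf. Proposition A.2. This makes $X,Y$ complementary, and changes nothing if they were so before.

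A cover of $Y$ which has a nonzero meet with $X$ lies in $\operatorname{lin}X+\operatorname{lin}Y$. The covers of $Y$ span $\mathbb R^r$, and each adds one dimension to $\operatorname{lin}Y$. Hence at least $r-\dim X-\dim Y$ covers of $Y$ are complementary to $X$. The same holds with $X$ and $Y$ interchanged. So we can enlarge first $X$ to dimension $k$ and then $Y$ to dimension $l$, one cover at a time. This proves the first assertion and (a).

In (b) there is nothing to show if $Y$ is not enlarged. Otherwise the last step offers at least $r-k-l+1\ge2$ covers of some face $Y''$. Since $X'\ne C=X'\vee Y''$, we have $Y''\neq O$. As $F\wedge G=O$, at most one of these covers belongs to $\{F,G\}$. ∎

A *flag* of a face $Y$ is a maximal chain of faces $O=Y_0\subset Y_1\subset\dots\subset Y_n=Y$. Given a face $X$, put $K_i=X\vee Y_i$. The *length* of step $i$ *relative to $X$* is $\dim K_i-\dim K_{i-1}$. A step of length at most one is *short*.

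**Lemma 2.2.** *Let $X\vee Y=C$, and let step $i$ of a flag of $Y$ be short relative to $X$. Then there are a facet $Y'$ of $Y$ and a face $X'$ such that $X'\vee Y'=C$ and*

$$Y_i\not\subseteq Y',\qquad X\subseteq X'\subseteq K_i,\qquad X'\wedge K_{i-1}=X,\qquad \dim X'\le\dim X+1 .$$

**Proof.** Let $Y'$ be a relative complement of $Y_i$ in $[Y_{i-1},Y]$, and let $X'$ be a relative complement of $K_{i-1}$ in $[X,K_i]$. Only the join has to be checked. It contains $X\vee Y_{i-1}=K_{i-1}$, hence $X'\vee K_{i-1}=K_i$, hence $Y_i\vee Y'=Y$. Thus it equals $C$. ∎

**Corollary 2.3.** *Let $X\vee Y=C$, $\dim X+\dim Y\le a+b$ and $\delta\le k\le\dim Y$. Then there are faces $X'\supseteq X$ and $Y'\subseteq Y$ with $X'\vee Y'=C$, $\dim Y'=k$ and $\dim X'\le a+b-k$.*

**Proof.** Suppose $n=\dim Y>k$. Enlarge $X$ to a face of dimension $a+b-n$. The lengths of the $n$ steps of a flag of $Y$ add up to $n+\delta<2n$, so some step is short. Apply Lemma 2.2 and repeat. ∎

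**Lemma 2.4.** *The pair $\{F,G\}$ has a proper rival if there are faces $X,Y$ with $X\vee Y=C$ and $\dim X+\dim Y\le a+b$ such that one of the following holds:*

(a) *$a<b$, $X\subseteq G$ and $\dim X=a$;*

(b) *$1\le\delta\le b\le a+1$, and each of $X,Y$ is noncomparable with each of $F,G$.*

**Proof.** (a) By Lemma 2.1, $X$ has a complementary face $Y'$ of dimension $b$. Since $O\ne X\subseteq G$, we have $X\neq F$ and $Y'\ne G$. Since $a<b$, also $X\ne G$ and $Y'\neq F$.

(b) We may assume $\dim X\le\dim Y$, so that $\dim X\le a$. If $\dim Y>b$, apply Corollary 2.3 with $k=b$. In either case we obtain two faces with join $C$ and dimensions at most $a$ and $b$. The first is contained in neither $F$ nor $G$, and the second contains neither. Now use Lemma 2.1(b). ∎

## 3. A lower bound for solitary pairs

Lemma 2.2 is of no use if all steps are long. The next lemma shows that long steps also produce a new pair. Its proof uses the geometry of $C$ and not only its face lattice.

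**Lemma 3.1.** *Let $X,Y\subseteq L$ be faces whose join $K$ is not contained in $L$. Let $n=\dim Y$ and $\varepsilon\in\{0,1\}$, and suppose that*

$$\dim K-\dim(X\vee Y')\ \ge\ 2(n-\dim Y')-\varepsilon\qquad\text{for every face } Y' \text{ of } Y. \tag{3.1}$$

*Then there are faces $X^*,Y^*$ with*

$$X^*\vee Y^*=C,\qquad \dim X^*+\dim Y^*\le r-n+\varepsilon ,$$

*such that neither of them is contained in $L$ and neither of them contains $X$ or $Y$.*

**Proof.** As $K\not\subseteq L$, the faces $X,Y$ are noncomparable, and some cover $Y^+\subseteq K$ of $Y$ is not contained in $L$. Let $R=\operatorname{cone}(q)$ be an extreme ray of $Y^+$ with $q\notin L$. We look for a point $p\in K$ with $p+q\in X+Y$.

Consider the polyhedron

$$Q=\{y\in\operatorname{lin}Y\mid y-q\in K+\operatorname{lin}X\}.$$

Let $x^\circ,y^\circ$ be relative interior points of $X,Y$. Then $x^\circ+y^\circ$ is a relative interior point of $K$, so large multiples of $y^\circ$ belong to $Q$.

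We claim that $Q\subseteq Y$. Let $Y'$ be a facet of $Y$. By (3.1) we have $X\vee Y'\neq K$. A valid function $\varphi$ whose zero set in $C$ is $X\vee Y'$ therefore does not vanish on $Y$, and it defines the facet $Y'$ of $Y$. For $y\in Q$ we have $\varphi(y)\ge\varphi(q)\ge0$. This proves the claim.

In particular $Q$ has a vertex $y$. Put $Y_0=\operatorname{car}(y)$. The point $\lambda x^\circ+y-q$ lies in $K$ for large $\lambda$. It does not for $\lambda\le0$, because $y-q\in K$ would imply $q\in Y$. Take the least admissible $\lambda>0$ and put

$$x=\lambda x^\circ,\qquad p=x+y-q\in K,\qquad X^+=\operatorname{car}(p+x).$$

From $p+q=x+y$ we get $p\notin L$ and $X^+\subseteq X\vee Y_0$. Also $y\neq0$, since otherwise $q\in X$.

If $y'\in\operatorname{lin}X^+\cap\operatorname{lin}Y$, then $p+x\pm\theta y'\in X^+$ for small $\theta>0$, and hence $y\pm\theta y'\in Q$. As $y$ is a vertex, it follows that

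$$\operatorname{lin}X^+\cap\operatorname{lin}Y=\{0\}. \tag{3.2}$$

Together with (3.1) this gives

$$\dim X^+\le\dim(X\vee Y_0)-\dim Y_0\le\dim K-2n+\dim Y_0+\varepsilon. \tag{3.3}$$

By the choice of $\lambda$, no point $p-\theta x$ with $\theta>0$ lies in $X^+$. So some facet $X^-$ of $X^+$ contains $p$ but not $x$. Let $Y^*$ be a relative complement of $R\vee Y_0$ in $[R,Y^+]$. Then

$$\dim Y^*=n+2-\dim(R\vee Y_0)\le n+1-\dim Y_0. \tag{3.4}$$

The face $X^-\vee Y^*$ contains $p+q=x+y$, hence $X$ and $Y_0$, hence $Y^*\vee Y_0=Y^+$. Thus $X^-\vee Y^*=K$. By (3.3) and (3.4), $\dim X^-+\dim Y^*\le\dim K-n+\varepsilon$. Let $X^*$ be a relative complement of $K$ in $[X^-,C]$. Then $X^*\vee Y^*=C$, and the dimension bound holds.

It remains to check the inclusions. We have $p\in X^*\setminus L$ and $q\in Y^*\setminus L$. The face $X^*\wedge K=X^-$ does not contain $x$, and by (3.2) it does not contain $Y$. The face $Y^*$ contains $q$ and has dimension at most $n$, so it does not contain $Y$. Finally, $X\subseteq Y^*$ would give $K=Y^+$ and $\operatorname{lin}K=\operatorname{lin}X+\operatorname{lin}Y\subseteq L$, which is excluded. ∎

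**Proposition 3.2.** *If $a<b$ and $\delta\le a$, then $\{F,G\}$ has a proper rival.*

**Proof.** Apply Corollary 2.3 to $F,G$ with $k=a$, and then Lemma 2.4(a). ∎

For $a=1$ and $\delta=0$ this is the remark following Proposition 2.8 in [1].

**Proposition 3.3.** *If $a=b\ge2$ and $\delta=0$, then $\{F,G\}$ has a proper rival.*

**Proof.** Let $H$ be a facet of $C$ containing $G$. It has dimension $2a-1>a$. Choose a face $Y\neq G$ of $H$ of dimension $a$. If $F\wedge H\neq O$, choose it so that it contains an extreme ray of $F\wedge H$. Let $X'$ be a relative complement of $Y$ in $[O,H]$, and let $X$ be a cover of $X'$ not contained in $H$. Then $X,Y$ are complementary and have dimension $a$.

The face $X\wedge H=X'$ is nonzero and has meet $O$ with $Y$. So it differs from $F\wedge H$, and $X\ne F$. Moreover $X\ne G$ and $Y\ne F$, since $H$ contains $G$ and $Y$ but neither $F$ nor $X$. ∎

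We come to the main case.

**Proposition 3.4.** *If $1\le\delta\le b\le a+1$, then $\{F,G\}$ has a rival. It has a proper rival, except possibly when $a=b=\delta$.*

**Proof.** Suppose that no flag of $G$ has a short step relative to $F$. Then (3.1) holds for $X=F$, $Y=G$ and $\varepsilon=0$. Also $C\not\subseteq L$, since $\delta\ge1$. Lemma 3.1 gives two faces with dimension sum at most $r-b\le a+b$, and Lemma 2.4(b) gives a proper rival.

Otherwise Lemma 2.2 gives a facet $G'$ of $G$ and a face $F^+\supseteq F$ with $F^+\vee G'=C$. We may enlarge $F^+$ so that $\dim F^+=a+1$. If $b=a+1$, we are done by Lemma 2.4(a). So let $a=b$. Since $r>2a$, we have $F^+\ne C$. Consequently $G\not\subseteq F^+$ and $G'\ne O$. Put $K=G'\vee F$, and assume that there is no proper rival.

Suppose that step $i$ of a flag $(F_j)$ of $F$ is short relative to $G'$. Extend the flag by $F^+$ and apply Lemma 2.2. We obtain a facet $F''\ne F$ of $F^+$ and a face $G''$ of dimension at most $a$ such that

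$$F''\vee G''=C,\qquad G'\subseteq G''\subseteq G'\vee F_i,\qquad G''\wedge(G'\vee F_{i-1})=G'.$$

Here $F''\neq G$ because $G\not\subseteq F^+$, and $G''\ne F$ because $G'\ne O$. If also $G''\ne G$, then Lemma 2.1(b) yields a proper rival. Hence $G''=G$, and so

$$G\subseteq G'\vee F_i,\qquad G\not\subseteq G'\vee F_{i-1}.$$

This determines $i$, shows that the step has length one, and implies $K=C$.

We conclude that (3.1) holds for $X=G'$ and $Y=F$, with $\varepsilon=0$ if $K\ne C$ and with $\varepsilon=1$ if $K=C$. In both cases $K\not\subseteq L$. This is clear if $K=C$. If $K\ne C$, then $G\not\subseteq K$ and $\dim(L\cap\operatorname{lin}K)\le2a-1$, whereas (3.1) with $Y'=O$ gives $\dim K\ge3a-1$.

Lemma 3.1 now provides two faces with join $C$, each noncomparable with $F$ and with $G$, whose dimensions add up to at most $a+\delta+\varepsilon$. By Lemma 2.4(b) we must have $\delta+\varepsilon>a$. This means $\delta=a$ and $F\vee G'=C$. In this last case Lemma 2.1(b), applied to $F$ and $G'$, gives a rival of the form $\{F,Y'\}$. ∎

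One further case is needed to match the examples of Section 4 when $a=1$.

**Proposition 3.5.** *If $a=1$, $b\ge2$ and $\delta=2$, then $\{F,G\}$ has a rival.*

**Proof.** We use induction on $b$. The case $b=2$ is contained in Proposition 3.4. Let $b\ge3$, so that $r=b+3\ge6$, and suppose that there is no rival. Then for every extreme ray $R$ and every face $Y$,

$$\dim(R\vee Y)\ge\dim Y+3\quad\text{implies}\quad R=F \text{ and } Y\subseteq G. \tag{3.5}$$

Indeed, a relative complement of $R\vee Y$ in $[Y,C]$ is complementary to $R$ and has dimension at most $b$, so Lemma 2.1(a) applies.

Let $G'$ be a facet of $G$ and $K=F\vee G'$. By Lemma 2.1(b), $K\neq C$. If $K$ were a facet of $C$, then by induction $\{F,G'\}$ would have a rival $\{R,Y\}$ in $K$. But (3.5) gives $R=F$ and $Y\subseteq G\wedge K=G'$. Hence

$$\dim(F\vee G')\le r-2\qquad\text{for every facet } G' \text{ of } G. \tag{3.6}$$

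The valid functions defining $G$ and the faces $F\vee G'$ show, as in the proof of Lemma 3.1, that $C\cap L=F+G$.

Let $R=\operatorname{cone}(q)$ be an extreme ray with $q\notin L$. Since $L$ meets the interior of $C$, the polyhedron $(L-q)\cap C$ is nonempty. Let $p$ be a vertex of it and $U=\operatorname{car}(p)$, so that $\operatorname{lin}U\cap L=\{0\}$. Write $p+q=x+y$ with $x\in F$ and $y\in G$. Both $x$ and $y$ are nonzero because $q\notin L$. With $S=\operatorname{car}(y)$ we get

$$R\vee U=F\vee S,\qquad \dim(R\vee U)\ge\dim U+1+\dim S.$$

By (3.5), $S$ is an extreme ray of $G$. Applying (3.5) to $S$ and $F$ gives $\dim(F\vee S)\le3$.

Now choose two such rays $R_1,R_2$ which together with $L$ span $\mathbb R^r$, and let $S_1,S_2$ be the corresponding rays of $G$. If a facet $G'$ of $G$ contained both, then $F\vee G'$ would contain $R_1$ and $R_2$ and have dimension at least $b+2$, contrary to (3.6). Thus $S_1\vee S_2=G$ and $S_1\vee(F\vee S_2)=C$. Since $r\ge6$, this contradicts (3.5). ∎

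By (1.2), Propositions 3.2 to 3.5 together give

**Theorem 3.6.** *Let $F_1,F_2$ be noncomparable faces of a polyhedron $P$, where $P$ is a polytope or $F_1\wedge F_2\ne\emptyset$. Suppose that they are not adjacent faces of equal dimension.*

(a) *If $\omega\le2\alpha$, then $\{F_1,F_2\}$ has a rival. It has a proper rival, except possibly when $\gamma=0$ and $\omega=2\alpha$.*

(b) *If $\omega=2\alpha+1$ and $\min(\alpha,\gamma)=1$, then $\{F_1,F_2\}$ has a rival.*

**Corollary 3.7.** *Two different faces of equal dimension which satisfy (1.1) and $\omega\le2\alpha$ are adjacent if and only if they form a solitary pair. If $\omega<2\alpha$, this is also equivalent to restricted join-meet uniqueness in the sense of* [1].

## 4. Construction of solitary pairs

Call a complementary pair $\{F,G\}$ of nonzero faces of a cone $C$ *strictly smallest* if every other complementary pair has a larger dimension sum. Such a pair yields many solitary pairs by taking pyramids.

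**Lemma 4.1.** *Let $\{F,G\}$ be strictly smallest in $C$. The following complementary pairs of $C\times\mathbb R^k_+$ are solitary:*

(a) *$\{F\times\mathbb R_+^k,\ G\times\{0\}\}$, if $0\le k\le\dim G-\dim F$;*

(b) *$\{F\times\{0\},\ G\times\mathbb R_+^k\}$, if $\dim F<\dim G$ and $k\ge0$.*

**Proof.** The complementary pairs of the product are the pairs $\{X\times\mathbb R_+^I,\ Y\times\mathbb R_+^J\}$, where $X,Y$ are complementary in $C$ and $I,J$ partition $\{1,\dots,k\}$. If the dimension sum is $\dim F+\dim G+k$, we may assume $X=F$ and $Y=G$. In (a) both members must have dimension at most $\dim G$, so $J=\emptyset$. In (b) one member must have dimension $\dim F$, so $I=\emptyset$. ∎

We shall use the following observation twice. Let $C=\operatorname{cone}(E)$ have full dimension, and let $X\vee Y=C$. Choose bases $W_X\subseteq E\cap X$ of $\operatorname{lin}X$ and $W_Y\subseteq E\cap Y$ of $\operatorname{lin}Y$, and put $W=W_X\cup W_Y$. Then

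$$|W|\le\dim X+\dim Y,\quad\text{and no nonzero valid function vanishes on } W. \tag{4.1}$$

For $n\ge1$ and $m\ge0$, denote the unit vectors of $\mathbb R^{2n+m+2}$ by

$$h,\qquad w_0,\dots,w_m,\qquad u_1,\dots,u_n,\qquad u'_1,\dots,u'_n ,$$

and the corresponding coordinates by $t$, $z_i$, $x_j$, $x'_j$. The unit vectors other than $h$ are the *base vectors*, and $\sigma$ is the sum of all coordinates other than $t$. Put

$$w=\frac{w_0+\dots+w_m}{m+1},\qquad v=w+h,\qquad g_j=u_j+u'_j-h .$$

Our cones arise from the orthant of the base vectors by adding some vectors above it and some below it.

The first family depends on a loopless digraph $D$ on $\{1,\dots,n\}$ with at least one isolated node, and on a set $\Pi$ of unordered pairs of nodes. A directed cycle is *admissible* if its node set contains no pair from $\Pi$. (Arcs and pairs are needed only in Section 5.) Let $C(D,\Pi,m)$ be generated by the base vectors, by $v,g_1,\dots,g_n$, and by

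$$e_{jk}=u_j+u'_k+h\quad\text{for the arcs } (j,k),\qquad c_{jk}=u_j+u_k+2h\quad\text{for } \{j,k\}\in\Pi .$$

The cone has full dimension. It is pointed because $\sigma$ is positive on all generators. The valid functions

$$\sum_i z_i+2\sum_j(x_j+x'_j)-t\qquad\text{and}\qquad\sigma+2t \tag{4.2}$$

define the faces $F=\operatorname{cone}(v)$ and $G=\operatorname{cone}(g_1,\dots,g_n)$, of dimensions $1$ and $n$. Since $v+g_j=w+u_j+u'_j$, their join contains all base vectors and $v$. So $F$ and $G$ are complementary.

**Proposition 4.2.** (a) *If $D$ has no admissible cycle, then $\{F,G\}$ is strictly smallest in $C(D,\Pi,m)$.*

(b) *If $Z$ is the node set of a shortest admissible cycle, then there are complementary faces $X,Y\notin\{F,G\}$ with $\dim X=|Z|+1$ and $\dim Y=n-|Z|$.*

**Proof.** (a) Let $X,Y$ be complementary with dimension sum at most $n+1$, and take $W$ as in (4.1). The $n+1$ coordinates $z_0,x'_1,\dots,x'_n$ are valid, and at most one of them is nonzero on any generator. So $W$ consists of exactly one generator for each of them. In particular it contains no $c_{jk}$.

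The generator for $z_0$ is $w_0$ or $v$, and all $x_j$ vanish on it. On each of the other $n$ members at most one $x_j$ is nonzero. Since $x_1,\dots,x_n$ are valid too, there is a permutation $\pi$ such that these $n$ members are

$$g_j\ \text{ for } \pi(j)=j,\qquad e_{j\pi(j)}\ \text{ for } \pi(j)\ne j .$$

Apart from the coordinate $t$, the members of $W$ have disjoint supports. Hence $\operatorname{lin}W$ contains no $u'_j$, and therefore

$$\text{neither } X \text{ nor } Y \text{ contains any } u'_j. \tag{4.3}$$

The sum of $g_j$ and $v$, or of $g_j$ and some $e_{kl}$, is a nonnegative combination of base vectors in which $u'_j$ occurs. By (4.3), neither face contains both summands. The isolated node is fixed by $\pi$, so one of the faces, say $Y$, contains some $g_j$. Consequently $X$ contains all $e_{j\pi(j)}\in W$, and also $v$ if $v\in W$.

A cycle of $\pi$ of length at least two is a directed cycle of $D$, so it contains a pair $\{j,k\}\in\Pi$. Then $X$ contains

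$$e_{j\pi(j)}+e_{k\pi(k)}=c_{jk}+u'_{\pi(j)}+u'_{\pi(k)},$$

contrary to (4.3). Thus $\pi$ is the identity. The valid function $t+\sum_j x_j$ vanishes on $w_0,g_1,\dots,g_n$, so $v\in W$ by (4.1). It follows that $W_X=\{v\}$ and $W_Y=\{g_1,\dots,g_n\}$, that is, $X=F$ and $Y=G$.

(b) Every arc with both ends in $Z$ belongs to the cycle, since a chord would give a shorter admissible cycle. Consider the face on which $x_j=x'_j=0$ for all $j\notin Z$. It is generated by some base vectors, by $v$, by the $g_j$ with $j\in Z$, and by the $e_{jk}$ for the arcs of the cycle. On this face the function

$$\sum_i z_i+\tfrac12\sum_j(x_j+x'_j)-t$$

is nonnegative, and the generators on which it vanishes are $v$ and these $e_{jk}$. So they generate a face $X$ of dimension $|Z|+1$. The $g_j$ with $j\notin Z$ generate a face $Y$ of $G$ of dimension $n-|Z|\ge1$.

The sign of $t$ shows that $X\wedge Y=O$. Adding generators of $X$ to generators of $Y$, we see that $X\vee Y$ contains all base vectors. As it also contains $v$, it is the whole cone. Finally $F\subsetneq X$ and $O\ne Y\subsetneq G$, so $X,Y\notin\{F,G\}$. ∎

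The second family is better when the two dimensions are far apart.

**Proposition 4.3.** *For all $a\ge1$ and $m\ge0$ there is a pointed cone of dimension $4a+m+2$ with a strictly smallest pair of dimensions $a$ and $a+1$.*

**Proof.** Let $n=2a$. As generators take the base vectors, $v$, $g_1,\dots,g_{a+1}$ and

$$f_j=u_j+u'_j-u'_1+h\qquad(a+2\le j\le2a).$$

Again $\sigma$ is positive on all of them. The valid function $\sigma-t$ defines the face $F$ generated by $v$ and the $f_j$. The valid function $\sigma+2t$ defines the face $G=\operatorname{cone}(g_1,\dots,g_{a+1})$. These faces have dimensions $a$ and $a+1$. They are complementary because of the sign of $t$ and the relations

$$v+g_j=w+u_j+u'_j,\qquad g_1+f_j=u_1+u_j+u'_j. \tag{4.4}$$

Let $X,Y$ be complementary with dimension sum at most $2a+1$, and take $W$ as in (4.1). The $2a+1$ coordinates $z_0,x_1,\dots,x_{2a}$ are valid, and at most one of them is nonzero on any generator. So $W$ has exactly one member for each of them. For $j\ge2$ the coordinate $x'_j$ is valid, so the member for $x_j$ is $g_j$ or $f_j$, not $u_j$. The functions

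$$x'_1+\sum_{j=a+2}^{2a}x_j\qquad\text{and}\qquad t+x'_1+\sum_{j=2}^{a+1}x_j$$

are valid as well. By (4.1), the first shows that the member for $x_1$ is $g_1$, not $u_1$. The second then shows that the member for $z_0$ is $v$, not $w_0$.

Thus $W$ consists of the generators of $F$ and $G$. Comparing the coordinates $z_0,x_1,\dots,x_{2a}$, we see that no $u_j$ lies in $\operatorname{lin}W$. Say $v\in X$. By (4.4) no $g_j$ lies in $X$, so all $g_j$ lie in $Y$. By (4.4) again, neither $v$ nor any $f_j$ lies in $Y$. Hence $X=F$ and $Y=G$. ∎

**Theorem 4.4.** *Let $\mu,\nu\ge1$ and $\gamma\ge0$ be integers with $\omega>2\alpha+\min(\alpha,\gamma)$. Then some polytope has a solitary pair of nonadjacent faces with parameters $\mu,\gamma,\nu$. The meet of this pair is empty and its join is the whole polytope.*

**Proof.** Define $a,b,\delta$ by (1.2). By Proposition A.3 it suffices to find a pointed cone of dimension $a+b+\delta$ with a solitary complementary pair of dimensions $a$ and $b$.

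If $\gamma\le\alpha$, then $\delta\ge b+1$. Use Proposition 4.2(a) with $n=b$, $m=\delta-b-1$, no arcs and no pairs. Then use Lemma 4.1(a) with $k=a-1$.

If $\gamma>\alpha$, then $\delta\ge2a+1$. Use Proposition 4.3 with $m=\delta-2a-1$, and then Lemma 4.1(b) with $k=b-a-1$.

The faces are not adjacent since $\omega>1$. ∎

**Example 4.5.** For $a=b=1$ and $m=0$ the first cone has five generators in $\mathbb R^4$, with the single relation $v+g_1=w_0+u_1+u'_1$. It is the cone over the triangular bipyramid of [1]. For $a=b=2$ and $m=0$ we obtain a 6-dimensional polytope with exactly one pair of disjoint edges not lying in a common facet.

For two disjoint $k$-faces whose join is a $d$-polytope we have $\mu=k+1$ and $\nu=d-k$. So for faces of equal dimension, Theorems 3.6 and 4.4 take the following form.

**Corollary 4.6.** *Let $d\ge2$ and $0\le k<d$. There is a $d$-polytope with exactly one pair of disjoint $k$-faces not lying in a common facet if and only if $k\le d/3-1$ or $k\ge2d/3$.*

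Two questions remain open. For $\min(\alpha,\gamma)\ge2$ we do not know whether solitary pairs exist with $2\alpha<\omega\le2\alpha+\min(\alpha,\gamma)$. For $\gamma=0$ and $\omega=2\alpha$ we do not know whether the rival can always be chosen proper.

## 5. The complexity of recognizing solitary pairs

We now assume that a polytope is given by rational data, either as the solution set of an inequality system or as the convex hull of finitely many points. Two noncomparable faces are given by rational valid inequalities. For faces of equal dimension, the next theorem shows that the threshold of Corollary 3.7 also separates the easy instances from the hard ones.

**Theorem 5.1.** *For each of the two descriptions, the problem of deciding whether the given pair is solitary is*

(a) *solvable in polynomial time on the instances with $\omega\le2\alpha$;*

(b) *coNP-complete on the instances with $\omega=2\alpha+\gamma+1$, for every fixed $\gamma\ge0$.*

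*Statement* (b) *also holds for restricted join-meet uniqueness in the sense of* [1].

**Proof.** A face is determined by the inequalities which are tight on it, or by the given points which it contains. These sets, and the dimensions of faces, joins and meets, can be computed in polynomial time [1, Theorems 3.6 and 3.10 and Section 4]. By Theorem 3.6, a pair with $\omega\le2\alpha$ is solitary exactly if $\mu=\nu=1$ and $\gamma=0$. This proves (a). Moreover a rival, or a proper rival, can be verified in polynomial time, so both problems in (b) belong to coNP.

For hardness we use the encoding of satisfiability by forbidden pairs due to Gabow, Maheshwari and Osterweil [5]. Take a formula in conjunctive normal form with at least two clauses, arranged cyclically. Let $D$ have one node for each occurrence of a literal, and $\gamma+1$ further isolated nodes. Draw an arc from every occurrence in a clause to every occurrence in the next clause. Let $\Pi$ consist of the pairs of occurrences of opposite literals. Every directed cycle visits all clauses. Hence there is an admissible cycle if and only if the formula is satisfiable.

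Let $b$ be the number of nodes and $a=b-\gamma$. In the cone

$$C'=C(D,\Pi,0)\times\mathbb R_+^{a-1}$$

consider the faces $F\times\mathbb R_+^{a-1}$ and $G\times\{0\}$. They have dimensions $a$ and $b$, and $\delta=b+1$. By (1.2), $\omega=2\alpha+\gamma+1$.

If the formula is not satisfiable, this pair is solitary by Proposition 4.2(a) and Lemma 4.1(a). Otherwise take $Z,X,Y$ from Proposition 4.2(b). Since $|Z|\le b-\gamma-1=a-1$, we can partition $\{1,\dots,a-1\}$ into $I$ and $J$ with $|J|=|Z|$. Then $X\times\mathbb R_+^I$ and $Y\times\mathbb R_+^J$ have dimensions $a$ and $b$ and form a proper rival.

It remains to pass to polytopes. Add the $a-1$ new coordinates to $\sigma$. The section $\{\sigma=1\}$ of $C'$ is the convex hull of the points $e/\sigma(e)$, where $e$ runs through the generators. The two faces are defined by the functions (4.2). This settles the description by points.

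For the description by inequalities, let $e^\circ$ be the sum of all generators, and take the polytope

$$\{\varphi\mid\varphi(e)\ge0\text{ for all generators } e,\ \varphi(e^\circ)=1\}$$

in the dual space. Its face lattice is that of $C'$ turned upside down. The face corresponding to a face $H$ of $C'$ is defined by the valid inequality $\varphi(e_H)\ge0$, where $e_H$ is the sum of the generators in $H$. Rivals, proper rivals and the numbers $\alpha,\gamma,\omega$ are preserved. Both descriptions can be written down in polynomial time. ∎

## Appendix A

We list the known facts used above. For Propositions A.1 and A.3 see, e.g., [6, 7].

**Proposition A.1.** *Let $C=\operatorname{cone}(E)$ be a pointed polyhedral cone, and let $X$ be a face of $C$.*

(a) *$X$ is the zero set in $C$ of a valid function, and $X=C\cap\operatorname{lin}X=\operatorname{cone}(E\cap X)$. If $x,y\in C$ and $x+y\in X$, then $x,y\in X$.*

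(b) *Every $x\in C$ is a relative interior point of $\operatorname{car}(x)$, and $\operatorname{car}(x+y)=\operatorname{car}(x)\vee\operatorname{car}(y)$ for $x,y\in C$.*

(c) *If $K$ is a face properly containing $X$, then the covers of $X$ in $K$ span $\operatorname{lin}K$. They correspond to the extreme rays of the pointed cone obtained from $K$ by factoring out $\operatorname{lin}X$.*

**Proposition A.2** ([1, Theorem 2.5], cf. [6]). *Let $X\subseteq Y\subseteq K$ be nonempty faces of a polyhedron. Then there is a face $\bar Y$, called a relative complement of $Y$ in $[X,K]$, with*

$$Y\wedge\bar Y=X,\qquad Y\vee\bar Y=K,\qquad \dim Y+\dim\bar Y=\dim X+\dim K .$$

**Proposition A.3.** (a) *Let $M\subsetneq J$ be faces of a polyhedron $P$, where $P$ is a polytope or $M\ne\emptyset$. Then the interval $[M,J]$ is isomorphic to the face lattice of a pointed polyhedral cone. A face $H$ corresponds to a face of dimension $\dim H-\dim M$.*

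(b) *The face lattice of a pointed polyhedral cone of dimension $r\ge1$ is the lattice of all faces, including the empty one, of a polytope of dimension $r-1$.*

(c) *The polar of a pointed $r$-dimensional polyhedral cone in $\mathbb R^r$ is again such a cone. Its face lattice is reversed, and faces of dimension $k$ correspond to faces of dimension $r-k$. In particular polarity interchanges $\mu$ and $\nu$, and it preserves $\gamma$, rivals and proper rivals.*
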